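# Collinearity in the Factor Zoo: An Uncertainty Principle for Risk Prices and Risk Premia

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor loadings can be far more correlated than the factors behind them. This paper asks how much of that collinearity can be removed by choosing the test assets and the weighting matrix. Measure the collinearity of a factor by its variance inflation factor minus one. Let $x$, $y$ and $v$ be its values in the regression on betas, in the regression on covariances, and in the time series. In a growing zoo with diffuse partial correlations, and with $v$ bounded away from zero and infinity, bounded targets $(x,y)$ can be met asymptotically for almost all factors if and only if $xy\ge v^2$ holds in the same sense. Necessity comes from non-asymptotic bounds that hold for every nonsingular factor correlation matrix and every full-rank design. The bound on average collinearity has the best possible constant. If the factors share a fixed number of pervasive components and have uncorrelated residuals, well-conditioned betas force the restricted eigenvalue of the covariances to vanish. In the Gaussian cross-sectional model, no estimator of risk prices then attains the usual sparse rate.

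JEL classification: C38 C55 G12

Keywords: Factor Correlation, Cross-sectional Asset Pricing, Multicollinearity, Test Assets, Restricted Eigenvalue, Stochastic Discount Factor

## 1 Introduction

The list of candidate pricing factors has grown into what Cochrane (2011) calls a zoo. Choosing among them requires a cross-sectional regression with many regressors. Regressing average returns on betas gives *risk premia*, and regressing them on return-factor covariances gives *risk prices*. The time series offer little reason to fear collinearity, since most anomaly returns are only weakly correlated (Chen and Zimmermann (2022)). Sun (n.d.) finds a different picture in the cross section. Among 80 anomaly factors, 16% of the correlations exceed 0.5 in absolute value when computed from time series, against 64% when computed from loadings. This gap motivates Sun's use of the Ordered-Weighted-LASSO (OWL) to estimate risk prices.

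Unlike the time series, the cross section is designed by the researcher, who picks the test assets and the weighting matrix. The question of this paper is therefore: *given the factors, which levels of collinearity in the two regressions can a design achieve?*

We consider designs in which all $K$ coefficients are identified. Write $v_i$ for the variance inflation factor of factor $i$ in the time series, minus one. Write $x_i$ and $y_i$ for the same quantity among the betas and among the covariances. There are four findings.

First, a single factor is cheap to fix. If $v_i>0$, the pair $(x_i,y_i)$ is attainable exactly when the Fisher transforms of the two cross-sectional multiple correlations sum to at least twice that of the time-series one. In particular, $x_i=0$ can be had with $y_i=4v_i(1+v_i)$, whatever the size of the zoo.

Second, this cannot be done for many factors at once. With bars denoting averages over factors, every design satisfies

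$$\Big(\bar x+\frac{2d}{K}\Big)\Big(\bar y+\frac{2d}{K}\Big)\ge \bar v^{\,2}.$$

Here $d$ is computed from the partial correlations of the factors alone. It is at most $r$ when the factors have $r$ common components and uncorrelated residuals. The constant 2 cannot be lowered. Removing collinearity from one regression thus raises it to order at least $K\bar v^{\,2}/d$ in the other, when $d/K$ is small.

Third, in a large zoo the product law is the only restriction. Suppose that $d=o(K)$ and that the $v_i$ are bounded away from zero and infinity. Bounded targets can then be met asymptotically, for all but a vanishing share of factors, if and only if $x_iy_i\ge v_i^2$ holds in the same sense.

Fourth, the trade-off limits sparse estimation. Suppose that a fixed number $r$ of common components explains a share of every factor that is bounded away from zero, that the residuals are uncorrelated, and that the betas have a well-conditioned correlation matrix. Then all but a bounded amount of the trace $K$ of the loading correlation matrix sits in $r$ eigenvalues. With $S\ge 2r$ priced factors, $N$ assets and Gaussian pricing errors, every estimator of the normalized risk prices has worst-case mean squared error of order at least $SK/N$. The usual sparse rate is $S\log K/N$.

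### Related literature

This paper starts from the evidence in Sun (n.d.) and from the distinction between risk prices and risk premia in Cochrane (2005), Kan et al. (2013) and Feng et al. (2020). Kleibergen (2009), Ahn et al. (2013) and Anatolyev and Mikusheva (2022) study inference when betas are small or nearly collinear, taking the betas as given. Kandel and Stambaugh (1995) show that repackaging the test assets can move the fit of a cross-sectional OLS regression almost anywhere. We ask a question of the same kind about collinearity and find a limit that no repackaging passes. Fan et al. (2020) show that common components in the regressors hamper LASSO selection. Our fourth finding concerns estimation by any method, even with known support.

This paper also relates to matrix analysis. The closest result we know is due to Lami et al. (2017, Theorem 1), who prove that Gaussian mutual information is convex along geodesics of positive definite matrices. Applied to our setting, it gives $(1+x_i)(1+y_i)\ge(1+v_i)^2$. The sharper inequality in our first finding can be deduced from the convexity of the distance between geodesics (Bhatia (2007), Chapter 6). We include it, with its converse, as a benchmark. The converse shows that no bound on one factor at a time can grow with $K$ for a given $v_i$. To our knowledge, the product law and its converse are new.

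Our proofs borrow from psychometrics. The rescaling in Section 2.2 and the image covariance matrix in Appendix A.2 come from Guttman (1953) and Harris (1962). The bound $d\le r$ follows from the lower bound of Guttman (1954) on the number of common factors. Hansen and Tong (2026) use a related rescaling to parametrize correlation matrices. These papers study a single matrix, whereas our problem couples three.

## 2 Methodology

Section 2.1 sets up the two regressions and Section 2.2 defines the measures of collinearity. Section 2.3 solves the problem for one factor. Section 2.4 contains the main results, and Section 2.5 draws the consequences for sparse estimators.

### 2.1 Betas or covariances?

Let $f$ be a vector of $K\ge2$ standardized factors with positive definite correlation matrix $\Sigma$. Let $R$ be a vector of $N$ excess returns with mean $\mu_R$. The covariances are $C=\mathrm{cov}(R,f)$ and the betas are $\beta=C\Sigma^{-1}$. A linear pricing model reads

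$$\mu_R=Cb=\beta\gamma,$$

where $b$ contains the risk prices and $\gamma=\Sigma b$ the risk premia. For a positive semidefinite weighting matrix $W$, the Gram matrices of the two regressions are

$$B=\beta'W\beta,\qquad G=C'WC=\Sigma B\Sigma. \tag{1}$$

The choice $W=I$ gives OLS. The centering matrix gives OLS with an intercept, and hence Pearson correlations across assets. By the *loading correlation matrix* $L$ we mean $G$ rescaled to unit diagonal.

A *design* is a pair $(R,W)$ for which $B$ is positive definite. Every positive definite $B$ arises from some design: take $W=I$ and $R=B^{1/2}f$. One can also keep any test assets whose betas have full column rank and take $W=\beta(\beta'\beta)^{-1}B(\beta'\beta)^{-1}\beta'$. Choosing a design is therefore the same as choosing $B$.

Equation (1) also holds exactly for sample moments. A design needs $N\ge K$. When $K>N$, our results apply to every subset of factors with a nonsingular Gram matrix, with betas computed within that subset.

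### 2.2 Measuring collinearity

For a positive definite $K\times K$ matrix $A$, define

$$v_i(A)=A_{ii}(A^{-1})_{ii}-1,\qquad \bar v(A)=\frac1K\sum_{i=1}^K v_i(A). \tag{2}$$

If $A$ is a Gram matrix, then $v_i(A)=R_i^2/(1-R_i^2)$, where $R_i$ is the multiple correlation of variable $i$ with the others. The value is unchanged if $A$ is inverted or the variables are rescaled. The numbers $x_i,y_i,v_i$ of the introduction are $v_i(B),v_i(G),v_i(\Sigma)$.

Let $D_A$ be the diagonal part of $A^{-1}$ and put $\tilde A=D_A^{1/2}AD_A^{1/2}$. Then

$$\tilde A_{ii}=1+v_i(A),\qquad (\tilde A^{-1})_{ii}=1. \tag{3}$$

The matrix $H=I-\tilde\Sigma^{-1}$ has zero diagonal, and its other entries are the partial correlations of the factors. Write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, $\|\cdot\|$ for the Euclidean or operator norm, and $t_+=\max(t,0)$. Define

$$d=\sum_k\lambda_k(H)_+=\frac12\sum_k|\lambda_k(H)|. \tag{4}$$

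The number $d$ acts as an effective count of common components. If $\Sigma=\Lambda\Lambda'+\Psi$, where $\Lambda$ has $r$ columns and $\Psi$ is diagonal and positive definite, then $d\le r$ (Appendix B).

### 2.3 One factor at a time

Put $z(t)=\operatorname{arsinh}\sqrt t$. Then $z(v_i(A))=\operatorname{artanh}R_i$ is Fisher's transform of the multiple correlation.

**Theorem 2.1** (Frontier for one factor)**.** *Fix $i$ with $v_i(\Sigma)>0$, and let $x,y\ge0$. There is a design with $v_i(B)=x$ and $v_i(G)=y$ if and only if*

$$z(x)+z(y)\ge 2z\big(v_i(\Sigma)\big). \tag{5}$$

Proof: see appendix A.1.

One point of this frontier can be reached for all factors together. If the factors are portfolios of the test assets and $W=\mathrm{var}(R)^{-1}$, then $G=\Sigma$ and $B=\Sigma^{-1}$. So GLS with spanned factors gives $v_i(B)=v_i(G)=v_i(\Sigma)$ for every $i$. The next section shows that the rest of the frontier is in general out of reach for the zoo as a whole.

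### 2.4 The whole zoo

**Theorem 2.2** (Uncertainty principle)**.** *Let $\Sigma$ be any positive definite correlation matrix and consider any design.*

*(i) The averages satisfy*

$$\left(\sqrt{\bar v(B)}+\sqrt{\bar v(B)+\frac{4d}{K}}\right)\left(\sqrt{\bar v(G)}+\sqrt{\bar v(G)+\frac{4d}{K}}\right)\ge 4\bar v(\Sigma), \tag{6}$$

*and consequently*

$$\Big(\bar v(B)+\frac{2d}{K}\Big)\Big(\bar v(G)+\frac{2d}{K}\Big)\ge\bar v(\Sigma)^2. \tag{7}$$

*(ii) For every $\varepsilon>0$,*

$$\sum_{i=1}^K\left(\frac{v_i(\Sigma)}{\sqrt{(v_i(B)+\varepsilon)(v_i(G)+\varepsilon)}}-1\right)_+\le\frac{2d}{\varepsilon}. \tag{8}$$

*Moreover, (6) and (7) fail for some $\Sigma$ and some design if $4d/K$ and $2d/K$ are replaced by smaller multiples of $d/K$.*

Proof: see appendix A.2.

Theorem 2.2 has three implications. First, if the betas are uncorrelated across factors and $d>0$, then (6) gives

$$\bar v(G)\ge\frac Kd\,\bar v(\Sigma)^2-\frac{2d}{K}. \tag{9}$$

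The same holds with $B$ and $G$ exchanged.

Second, the cost cannot be placed on a few factors. By (8), at most $2d/\varepsilon^2$ factors violate

$$(1+\varepsilon)^2\big(v_i(B)+\varepsilon\big)\big(v_i(G)+\varepsilon\big)\ge v_i(\Sigma)^2. \tag{10}$$

This bound on the number of exceptions is the same for all designs, and it depends on the zoo only through $d$.

Third, there is a version for zoos in which $d$ is large, for instance because many factors come in near-duplicate pairs. Let $c_i$ be the $R^2$ of factor $i$ on any $r$ time series, such as the first $r$ principal components. The proof shows that (6)–(8) remain true with $d$ replaced by $r$ and each $v_i(\Sigma)$ replaced by $c_i(1+v_i(\Sigma))$. No condition on the residuals is needed.

We now let $K\to\infty$, with all objects depending on $K$. For two arrays, write $a_i\simeq b_i$ if, for every $\eta>0$, the number of $i\le K$ with $|a_i-b_i|>\eta$ is $o(K)$.

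**Assumption 1** (Diffuse partial correlations): $d=o(K)$, and there is a constant $M\ge1$ such that $1/M\le v_i(\Sigma)\le M$ for all but $o(K)$ factors.

Assumption 1 holds if the factors have $o(K)$ common components and uncorrelated residuals, and the common shares of their variances are bounded away from zero and one (Appendix B).

**Theorem 2.3** (Frontier for a large zoo)**.** *Let Assumption 1 hold, and let $x_i,y_i\ge0$ be uniformly bounded targets. There is a sequence of designs with*

$$v_i(B)\simeq x_i\quad\text{and}\quad v_i(G)\simeq y_i$$

*if and only if*

$$\big(v_i(\Sigma)^2-x_iy_i\big)_+\simeq0. \tag{11}$$

Proof: see appendix A.3.

Each factor may thus be assigned its own point on or above the hyperbola $xy=v_i(\Sigma)^2$, and a single design meets almost all these targets. Only a vanishing share of factors can stay a fixed distance below the hyperbola. Starting from GLS, halving the collinearity of the covariances at least doubles that of the betas.

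The condition $d=o(K)$ cannot be dropped. Suppose that the zoo consists of $K/2$ mutually uncorrelated pairs, each factor having $v_i(\Sigma)=v>0$. Then $B=I$ attains $(0,4v(1+v))$ for every factor, which violates (11).

### 2.5 Implications for sparse estimators

We turn to pairwise correlations and to the conditions used in the analysis of LASSO and OWL.

**Assumption 2** (Common components): $\Sigma=\Lambda\Lambda'+\Psi$, where $\Lambda$ is $K\times r$ of rank $r$, $\Psi$ is positive definite, and $c_i:=(\Lambda\Lambda')_{ii}\ge c>0$ for all $i$.

Let $a$ be the smallest eigenvalue of $B$ rescaled to unit diagonal.

**Theorem 2.4** (Collapse of the loading correlations)**.** *Let Assumption 2 hold and consider any design. If $\Psi$ is diagonal, put*

$$\Delta=\Big(\frac{1-c}{c}\Big)^2\min\Big\{\frac ra,\;K\bar v(B)+2r\Big\}.$$

*Otherwise put $\Delta=r\|\Psi\|^2\lambda_1(B)/(c^2\lambda_K(B))$. Then*

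$$\sum_{k>r}\lambda_k(L)\le\Delta,\qquad \frac1{K^2}\sum_{i,j}L_{ij}^2\ge\frac1r\Big(1-\frac\Delta K\Big)_+^2. \tag{12}$$

Proof: see appendix A.4.

With diagonal $\Psi$ and fixed $r$, $c$ and $a$, the number $\Delta$ does not grow with $K$. The mean squared loading correlation is then at least $1/r-o(1)$, however small the common share $c$. With one component, almost all loading correlations approach $\pm1$. Section 3.1 shows that the first bound in (12) is asymptotically attained.

Now take $W=I$ and consider the cross-sectional model used by Sun (n.d.),

$$\mu_R=Zb+\epsilon,\qquad \epsilon\sim\mathbf N(0,\sigma^2I), \tag{13}$$

where $Z$ is $C$ with its columns normalized so that $Z'Z/N=L$. For a set $\mathcal I$ of factors, let $L_{\mathcal I}$ be the corresponding principal submatrix. Let

$$\mathcal R(\mathcal I)=\inf_{\hat b}\ \sup_{b:\ \mathrm{supp}(b)\subseteq\mathcal I}E\|\hat b-b\|^2$$

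be the minimax risk of an investigator who is told which factors are priced.

**Corollary 2.1** (No sparse rate)**.** *Under the conditions of Theorem 2.4 and model (13), let $r<S<K$. Averaging over all sets $\mathcal I$ of $S$ factors,*

$$\operatorname{ave}\lambda_S(L_{\mathcal I})\le\frac{S}{S-r}\,\frac{\Delta}{K},\qquad \operatorname{ave}\mathcal R(\mathcal I)\ge\frac{\sigma^2}{N}\,\frac{(S-r)^2}{S}\,\frac K\Delta. \tag{14}$$

Proof: see appendix A.4.

The restricted eigenvalue $\phi_0^2$ of Bickel et al. (2009), of order $S$, is at most $\lambda_S(L_{\mathcal I})$ for every such set. The reason is that vectors supported on $\mathcal I$ belong to the restricted cone. So $\phi_0^2\le2\Delta/K$ when $S\ge2r$, and the minimax risk is at least $\sigma^2SK/(4N\Delta)$.

The rate $S\log K/N$ for LASSO and OWL presumes that $\phi_0^2$ stays away from zero. With $r$ and $c$ fixed and $\Psi$ diagonal, this is possible only if $a=O(1/K)$ and $\bar v(B)$ stays away from zero. In such a zoo, assuming a restricted eigenvalue for the covariances means assuming that the betas are collinear.

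## 3 Numerical illustration

This section compares the bounds in a family where every quantity has a closed form.

### 3.1 Design

Take $r$ mutually uncorrelated blocks of $n$ factors, with correlation $\rho\in(0,1)$ within each block, so that $K=rn$. Sun (n.d.) uses equicorrelated blocks in simulations. Let $A(t)$ be block diagonal with $r$ blocks $I_n+(t-1)\iota\iota'/n$, where $\iota$ is a vector of ones. Put

$$g(t)=t+t^{-1}-2.$$

Direct calculation gives

$$A(s)A(t)=A(st),\qquad v_i(A(t))=\frac{n-1}{n^2}\,g(t),\qquad \Sigma=(1-\rho)A(\kappa), \tag{15}$$

where $\kappa=1+n\rho/(1-\rho)$. Partial correlations within a block equal $\rho/(1+(n-2)\rho)$, so

$$d=\frac{r(n-1)\rho}{1+(n-2)\rho}. \tag{16}$$

Let the factors be their own test assets and let $W=I$. Then $B=I$ and $G$ is proportional to $A(\kappa^2)$. The loading correlation within a block is $1-(1-\rho)^2/(1+(n-1)\rho^2)$. Also,

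$$\sum_{k>r}\lambda_k(L)=\frac{r(n-1)}{1+(\kappa^2-1)/n}\longrightarrow r\Big(\frac{1-\rho}{\rho}\Big)^2\qquad(n\to\infty).$$

The limit is the value of $\Delta$ in Theorem 2.4, since here $c=\rho$ and $a=1$.

### 3.2 Results

**Table 1. Collinearity of covariances when betas are uncorrelated**

This table uses one block and $B=I$. The last three columns are lower bounds on $\bar v(G)$. With $v=\bar v(\Sigma)$, they are $2v+v^2$ from Lami et al. (2017), $4v(1+v)$ from Theorem 2.1, and the right side of (9).

| $K$ | $\rho$ | Loading correlation | $\bar v(\Sigma)$ | $\bar v(G)$ | Lami et al. | Theorem 2.1 | Theorem 2.2 |
|---|---|---|---|---|---|---|---|
| 80 | 0.1 | 0.55 | 0.099 | 1.18 | 0.21 | 0.43 | 0.84 |
| 80 | 0.2 | 0.85 | 0.235 | 5.42 | 0.53 | 1.16 | 4.62 |
| 80 | 0.3 | 0.94 | 0.411 | 15.34 | 0.99 | 2.32 | 13.90 |
| 400 | 0.1 | 0.84 | 0.108 | 5.15 | 0.23 | 0.48 | 4.80 |
| 400 | 0.2 | 0.96 | 0.247 | 25.43 | 0.55 | 1.23 | 24.62 |

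With 80 factors, a time-series correlation of 0.1 already pushes every loading correlation above 0.5. Enlarging the zoo barely changes $\bar v(\Sigma)$, so the two single-factor bounds barely move. The actual collinearity grows almost in proportion to $K$, and Theorem 2.2 tracks it.

## 4 Conclusion

In a large zoo with diffuse partial correlations, test assets and weights can move collinearity between the risk-premium and risk-price regressions, but they cannot remove it. Under Assumption 1, the attainable bounded profiles are asymptotically those on or above the hyperbola $xy=v^2$, and GLS with spanned factors sits at its symmetric point.

When the factors share a few pervasive components, well-conditioned betas necessarily produce highly correlated covariances. This gives a mechanism for the gap reported by Sun (n.d.), although we have not re-estimated that sample. It also shows that rank conditions on betas and restricted eigenvalue conditions on covariances cannot be imposed independently.

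One case remains open. When $d$ is proportional to $K$, Theorems 2.1 and 2.2 still give necessary conditions, but we have not determined the exact attainable set.

## References

Ahn, S. C., M. F. Perez, and C. Gadarowski (2013): "Two-Pass Estimation of Risk Premiums with Multicollinear and Near-Invariant Betas," *Journal of Empirical Finance*, 20, 1–17.

Anatolyev, S. and A. Mikusheva (2022): "Factor Models with Many Assets: Strong Factors, Weak Factors, and the Two-Pass Procedure," *Journal of Econometrics*, 229, 103–126.

Bhatia, R. (2007): *Positive Definite Matrices*, Princeton University Press.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009): "Simultaneous Analysis of Lasso and Dantzig Selector," *Annals of Statistics*, 37, 1705–1732.

Chen, A. Y. and T. Zimmermann (2022): "Publication Bias in Asset Pricing Research," arXiv:2209.13623.

Cochrane, J. H. (2005): *Asset Pricing*, Princeton University Press.

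——— (2011): "Presidential Address: Discount Rates," *Journal of Finance*, 66, 1047–1108.

Fan, J., Y. Ke, and K. Wang (2020): "Factor-Adjusted Regularized Model Selection," *Journal of Econometrics*, 216, 71–85.

Feng, G., S. Giglio, and D. Xiu (2020): "Taming the Factor Zoo: A Test of New Factors," *Journal of Finance*, 75, 1327–1370.

Guttman, L. (1953): "Image Theory for the Structure of Quantitative Variates," *Psychometrika*, 18, 277–296.

——— (1954): "Some Necessary Conditions for Common-Factor Analysis," *Psychometrika*, 19, 149–161.

Hansen, P. R. and C. Tong (2026): "A Balanced Parametrization of Correlation Matrices," arXiv:2610.14511.

Harris, C. W. (1962): "Some Rao-Guttman Relationships," *Psychometrika*, 27, 247–263.

Horn, R. A. and C. R. Johnson (1991): *Topics in Matrix Analysis*, Cambridge University Press.

Kan, R., C. Robotti, and J. Shanken (2013): "Pricing Model Performance and the Two-Pass Cross-Sectional Regression Methodology," *Journal of Finance*, 68, 2617–2649.

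Kandel, S. and R. F. Stambaugh (1995): "Portfolio Inefficiency and the Cross-Section of Expected Returns," *Journal of Finance*, 50, 157–184.

Kleibergen, F. (2009): "Tests of Risk Premia in Linear Factor Models," *Journal of Econometrics*, 149, 149–173.

Lami, L., C. Hirche, G. Adesso, and A. Winter (2017): "From Log-Determinant Inequalities to Gaussian Entanglement via Recoverability Theory," *IEEE Transactions on Information Theory*, 63, 7553–7568.

Sun, C. (n.d.): "Dissecting the Factor Zoo: A Correlation-Robust Approach," working paper, Queen Mary University of London.

# Appendix

## A Proof of theorems

We write $\sigma_k$ for decreasingly ordered singular values and $\preceq$ for the positive semidefinite order. We use the inequalities of Weyl and Horn (Horn and Johnson (1991), Section 3.3) in the following form. If $X,Y$ are square and $X'Y$ has real nonnegative eigenvalues, then for every $m$,

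$$\sum_{k\le m}\lambda_k(X'Y)\le\sum_{k\le m}\sigma_k(X)\sigma_k(Y). \tag{A.1}$$

In particular, positive semidefinite $A_1,A_2$ satisfy

$$\operatorname{tr}(A_1A_2)\le\sum_k\lambda_k(A_1)\lambda_k(A_2). \tag{A.2}$$

For invertible $T$, the substitution

$$(\Sigma,B,G)\mapsto\big(T\Sigma T',\,(T')^{-1}BT^{-1},\,TGT'\big) \tag{A.3}$$

preserves the relation $G=\Sigma B\Sigma$. It preserves every $v_i$ if $T$ is diagonal. It preserves $v_1$ if $T$ is block diagonal with blocks of sizes $1$ and $K-1$.

### A.1 Proof of Theorem 2.1

Take $i=1$. Put $\zeta=z(v_1(\Sigma))>0$ and $J=I-2e_1e_1'$. Note that $2\cosh 2z(t)=2+4t$.

*Necessity.* For invertible $F$ we have $FJF^{-1}=I-2pq'$, where $p=Fe_1$ and $q=(F')^{-1}e_1$. These vectors satisfy $p'q=1$ and $\|p\|^2\|q\|^2=1+v_1(F'F)$.

The matrix $I-2pq'$ preserves a plane containing $p$ and $q$, and it is the identity on the orthogonal complement. On the plane, its determinant is $-1$ and its squared Frobenius norm is $2+4v_1(F'F)$. Its two singular values there are therefore $\exp(\pm z(v_1(F'F)))$, and

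$$\|FJF^{-1}\|=\exp z\big(v_1(F'F)\big).$$

Apply this with $F=B^{1/2}$ and with $F=B^{1/2}\Sigma$. The product of the two resulting matrices has norm at most $e^{z(x)+z(y)}$, and it is similar to $J\Sigma J\Sigma^{-1}$.

The matrix $J\Sigma J\Sigma^{-1}$ differs from $I$ by a matrix of rank at most two. Its determinant is $1$ and its trace is $K+4v_1(\Sigma)$. So $K-2$ of its eigenvalues equal one, and the other two are $e^{\pm2\zeta}$. An eigenvalue cannot exceed the norm, which proves (5).

*Sufficiency.* Whiten factors $2,\dots,K$, rotate them so that only the first is correlated with $f_1$, and rescale. By (A.3) we may then assume

$$\Sigma=\begin{pmatrix}\cosh\zeta&\sinh\zeta\\ \sinh\zeta&\cosh\zeta\end{pmatrix}\oplus I_{K-2}.$$

With $u=z(x)$ and $s\ge0$, choose

$$B=\begin{pmatrix}e^s\cosh u&-\sinh u\\-\sinh u&e^{-s}\cosh u\end{pmatrix}\oplus I_{K-2}.$$

The leading blocks of $B$ and $G$ have determinant one, so $v_1(B)=B_{12}^2=x$ and $v_1(G)=G_{12}^2$. Multiplying out,

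$$G_{12}=\sinh2\zeta\,\cosh u\,\cosh s-\cosh2\zeta\,\sinh u.$$

As $s$ runs over $[0,\infty)$, this covers $[\sinh(2\zeta-u),\infty)$. By (5), that interval contains $\sinh z(y)=\sqrt y$. ∎

### A.2 Proof of Theorem 2.2

Put $P=B^{-1}$. Then $v_i(P)=v_i(B)$, and $D_P$ is the diagonal part of $B$.

**Lemma 1.** *Let $0\preceq\Gamma\preceq\Sigma$. Let $\theta_1\ge\dots\ge\theta_K$ be the eigenvalues of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$, which lie in $[0,1]$, and let $\omega_i=\Gamma_{ii}(\Sigma^{-1})_{ii}$. For diagonal matrices $T_1=\mathrm{diag}(s_i)$ and $T_2=\mathrm{diag}(t_i)$ with nonnegative entries,*

$$\Big(\sum_i s_it_i\omega_i\Big)^2\le\Big(\sum_k\theta_k\lambda_k(T_1\tilde PT_1)\Big)\Big(\sum_k\theta_k\lambda_k(T_2\tilde GT_2)\Big). \tag{A.4}$$

*Proof.* Define

$$X=B^{-1/2}D_P^{1/2}T_1,\qquad Y=B^{1/2}\Sigma D_G^{1/2}T_2,\qquad E=T_1T_2(D_PD_G)^{1/2}.$$

Then $X'X=T_1\tilde PT_1$ and $Y'Y=T_2\tilde GT_2$. The matrix $X'Y=T_1D_P^{1/2}\Sigma D_G^{1/2}T_2$ has the same eigenvalues as the positive semidefinite matrix $\Sigma^{1/2}E\Sigma^{1/2}$, by cyclic permutation of its factors.

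Since $G^{-1}=\Sigma^{-1}B^{-1}\Sigma^{-1}$, the Cauchy–Schwarz inequality gives

$$(\Sigma^{-1})_{ii}=(B^{1/2}e_i)'(B^{-1/2}\Sigma^{-1}e_i)\le\sqrt{B_{ii}(G^{-1})_{ii}}.$$

Hence $s_it_i\omega_i\le E_{ii}\Gamma_{ii}$. By (A.2),

$$\sum_is_it_i\omega_i\le\operatorname{tr}(E\Gamma)=\operatorname{tr}\big(\Sigma^{1/2}E\Sigma^{1/2}\cdot\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\big)\le\sum_k\theta_k\lambda_k(X'Y).$$

The $\theta_k$ are nonnegative and nonincreasing. So (A.1) and summation by parts bound the last sum by $\sum_k\theta_k\sigma_k(X)\sigma_k(Y)$. A second use of Cauchy–Schwarz gives (A.4). ∎

We apply the lemma with

$$\Gamma=D_\Sigma^{-1/2}(\tilde\Sigma-I)_+D_\Sigma^{-1/2},$$

where the positive part is taken on the eigenvalues. Since $0\preceq(\tilde\Sigma-I)_+\preceq\tilde\Sigma$, this choice is admissible. We have $\theta_k=(1-1/\lambda_k(\tilde\Sigma))_+=\lambda_k(H)_+$. Also $\omega_i$ is the $i$th diagonal entry of $(\tilde\Sigma-I)_+\succeq\tilde\Sigma-I$. By (3) and (4),

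$$\omega_i\ge v_i(\Sigma),\qquad\sum_k\theta_k=d. \tag{A.5}$$

If $d=0$, then $\Sigma=I$ and there is nothing to prove. Assume $d>0$.

For positive definite $A$, consider Guttman's image covariance matrix $g(\tilde A)=\tilde A+\tilde A^{-1}-2I$. Since $g\ge0$, and by (3),

$$g(\tilde A)\succeq0,\qquad g(\tilde A)_{ii}=v_i(A),\qquad\tilde A\preceq g(\tilde A)+2I. \tag{A.6}$$

*Proof of (i).* Put $m_A=d^{-1}\sum_k\theta_k\lambda_k(\tilde A)$. Lemma 1 with $T_1=T_2=I$ gives

$$K\bar v(\Sigma)\le d\sqrt{m_Pm_G}. \tag{A.7}$$

The function $g$ is convex and nonnegative, and $\theta_k\le1$. Jensen's inequality therefore yields

$$d\,g(m_A)\le\sum_k\theta_k\,g(\lambda_k(\tilde A))\le\operatorname{tr}g(\tilde A)=K\bar v(A).$$

For $t>0$ we have $\sqrt{g(t)}=|t^{1/2}-t^{-1/2}|$ and $\sqrt{g(t)+4}=t^{1/2}+t^{-1/2}$. So $2\sqrt t\le\sqrt{g(t)}+\sqrt{g(t)+4}$, with equality for $t\ge1$. It follows that

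$$2\sqrt{d\,m_A/K}\le\sqrt{\bar v(A)}+\sqrt{\bar v(A)+4d/K}.$$

Multiplying these bounds for $A=P$ and $A=G$, and using (A.7), proves (6). Inequalities (7) and (9) follow from (6) and $(\sqrt t+\sqrt{t+4d/K})^2\le4(t+2d/K)$.

*Proof of (ii).* Let $\mathcal I$ be the set of indices whose term in (8) is positive. For $i\in\mathcal I$ take $s_i=(v_i(B)+\varepsilon)^{-1/2}$ and $t_i=(v_i(G)+\varepsilon)^{-1/2}$. For other $i$ take $s_i=t_i=0$. By (A.6),

$$T_1\tilde PT_1\preceq T_1g(\tilde P)T_1+\frac2\varepsilon I.$$

Using $0\le\theta_k\le1$, we obtain

$$\sum_k\theta_k\lambda_k(T_1\tilde PT_1)\le\sum_{i\in\mathcal I}\frac{v_i(B)}{v_i(B)+\varepsilon}+\frac{2d}\varepsilon\le|\mathcal I|+\frac{2d}\varepsilon.$$

The same bound holds for $T_2\tilde GT_2$. Lemma 1 and (A.5) give $\sum_{i\in\mathcal I}s_it_iv_i(\Sigma)\le|\mathcal I|+2d/\varepsilon$, which is (8).

*The version with $r$ time series.* Let $\Gamma$ be the covariance matrix of the fitted values from regressing $f$ on these series. Then $0\preceq\Gamma\preceq\Sigma$ and $\Gamma$ has rank at most $r$. So $\sum_k\theta_k\le r$ and $\omega_i=c_i(1+v_i(\Sigma))$. These two facts replace (A.5) in the arguments above.

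*Sharpness.* In the family of Section 3.1, fix $r$, $\rho$ and $t\ge1$, and take $B=A(1/t)$. Then $G$ is proportional to $A(\kappa^2/t)$. By (15) and (16), as $n\to\infty$,

$$\frac{nd}{K}\to1,\qquad n\bar v(B)\to g(t),\qquad n\bar v(G)\sim\frac{\kappa^2}{t},\qquad n\bar v(\Sigma)\sim\kappa.$$

With $\alpha d/K$ in place of $4d/K$, the ratio of the left side of (6) to its right side tends to

$$\frac{\sqrt{g(t)}+\sqrt{g(t)+\alpha}}{2\sqrt t}.$$

This equals one for $\alpha=4$ and is smaller for $0\le\alpha<4$. With $\alpha d/K$ in place of $2d/K$, the ratio in (7) tends to $1-(2-\alpha)/t+1/t^2$. For $\alpha<2$, this is below one when $t$ is large. ∎

### A.3 Proof of Theorem 2.3

Enlarge $M$ so that $x_i,y_i\le M$.

*Necessity.* Fix $\varepsilon\in(0,1)$. Since $d=o(K)$, inequality (10) shows that all but $o(K)$ factors satisfy

$$v_i(\Sigma)^2\le(1+\varepsilon)^2(x_i+2\varepsilon)(y_i+2\varepsilon).$$

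The right side exceeds $x_iy_i$ by at most $\varepsilon$ times a constant depending only on $M$. As $\varepsilon$ is arbitrary, (11) follows.

*Sufficiency.* Put $h_i=\min\{v_i(\Sigma),\sqrt{x_iy_i}\}$. Since $(v_i(\Sigma)-h_i)^2\le(v_i(\Sigma)^2-x_iy_i)_+$, we have $h_i\simeq v_i(\Sigma)$. By Assumption 1, only $o(K)$ indices have $h_i<1/(2M)$. On those indices reset $h_i=x_i=y_i=1$, which affects no relation $\simeq$. Now, for every $i$,

$$\frac1{2M}\le h_i\le M,\qquad x_iy_i\ge h_i^2.$$

*Step 1: a scalar problem.* The function $w\mapsto(1+x_i-w)(1+y_i-w)-h_i^2w$ is nonnegative at $w=1$ and negative at $w=1+\min(x_i,y_i)$. Let $w_i\in[1,1+\min(x_i,y_i))$ be a root, and put

$$p_i=\frac{1+y_i-w_i}{h_i},\qquad q_i=\frac{1+x_i-w_i}{h_i}.$$

Then $p_iq_i=w_i\in[1,1+M]$, and

$$(h_i+p_i)q_i=1+x_i,\qquad(h_i+q_i)p_i=1+y_i. \tag{A.8}$$

Both $p_i$ and $q_i$ are positive and at most $2M^2$. Their product is at least one, so both are at least $1/(2M^2)$.

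*Step 2: a matrix with these diagonals.* Relabel the factors so that $w_1\le\dots\le w_K$. Let $U_0$ be the block diagonal correlation matrix that pairs $2j-1$ with $2j$, with correlation $\sqrt{1-1/w_{2j}}$. If $K$ is odd, the last index is left unpaired. Put

$$U=\mathrm{diag}(p_i)^{1/2}\,U_0\,\mathrm{diag}(p_i)^{1/2}.$$

The eigenvalues of $U$ lie in $[1/\tau,\tau]$ for a constant $\tau\ge1$ depending only on $M$. For $i$ in pair $j$ we have $(U^{-1})_{ii}=w_{2j}/p_i$, whereas $q_i=w_i/p_i$. Since $\sum_j(w_{2j}-w_{2j-1})\le M$,

$$U_{ii}=p_i,\qquad(U^{-1})_{ii}\simeq q_i. \tag{A.9}$$

*Step 3: the design.* By (A.3) we may replace $\Sigma$ by $\tilde\Sigma$. Then $\Sigma^{-1}=I-H$, $\Sigma_{ii}\simeq1+h_i$ and $(\Sigma^{-1})_{ii}=1$.

For large $K$ we have $d>0$. Put $\eta_K=\sqrt{d/K}$, which tends to zero. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $H$ with eigenvalues in $[-\eta_K,\eta_K]$. By (4) and the choice of $\Pi$,

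$$\operatorname{rank}(I-\Pi)\le\frac{2d}{\eta_K}=o(K),\qquad\|\Sigma^{\pm1/2}\Pi-\Pi\|\to0. \tag{A.10}$$

Put $V=\Pi U\Pi+I-\Pi$, whose eigenvalues also lie in $[1/\tau,\tau]$. Choose the design

$$B=\Sigma^{-1/2}V^{-1}\Sigma^{-1/2},\qquad\text{so that}\qquad G=\Sigma^{1/2}V^{-1}\Sigma^{1/2}.$$

*Step 4: the diagonals.* Let $s,t\in\{-1,1\}$. Since $V^t-I=\Pi(V^t-I)\Pi$,

$$\Sigma^{s/2}V^t\Sigma^{s/2}-\Sigma^s=\Sigma^{s/2}\Pi\,(V^t-I)\,\Pi\Sigma^{s/2}.$$

By (A.10), the right side differs from $V^t-I$ by $o(1)$ in operator norm.

Next, $V-U=(I-\Pi)(I-U)-\Pi U(I-\Pi)$ has bounded norm and rank $o(K)$. The same is true of $V^{-1}-U^{-1}=V^{-1}(U-V)U^{-1}$. Both matrices have squared Frobenius norm $o(K)$, so their diagonal entries are $\simeq0$. Therefore

$$(\Sigma^{s/2}V^t\Sigma^{s/2})_{ii}\simeq(\Sigma^s)_{ii}+(U^t)_{ii}-1.$$

Together with (A.9), the four choices of signs give

$$(B^{-1})_{ii}\simeq h_i+p_i,\qquad B_{ii}\simeq q_i,\qquad G_{ii}\simeq h_i+q_i,\qquad(G^{-1})_{ii}\simeq p_i.$$

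All right sides are bounded, so these relations can be multiplied. By (A.8), $v_i(B)\simeq x_i$ and $v_i(G)\simeq y_i$. ∎

### A.4 Proof of Theorem 2.4 and Corollary 2.1

Let $\ell_i'$ be row $i$ of $\Lambda$, so that $\|\ell_i\|^2=c_i$. Put $\Omega=\Lambda'B\Lambda$. The matrix $G$ is the Gram matrix of the vectors

$$F_i=B^{1/2}\Sigma e_i=m_i+u_i,\qquad m_i=B^{1/2}\Lambda\ell_i,\qquad u_i=B^{1/2}\Psi e_i.$$

All $m_i$ lie in the $r$-dimensional column space $\mathcal M$ of $B^{1/2}\Lambda$. Let $\delta_i$ be the distance from $F_i/\|F_i\|$ to $\mathcal M$.

The distance from $m_i$ to the line spanned by $F_i$ is at most $\|u_i\|$. So the sine of the angle between $F_i$ and $m_i$ is at most $\|u_i\|/\|m_i\|$, and this also bounds $\delta_i$. By Cauchy–Schwarz, $\|m_i\|^2=\ell_i'\Omega\ell_i\ge c_i^2/(\ell_i'\Omega^{-1}\ell_i)$. Hence

$$\delta_i^2\le\frac{(\Psi B\Psi)_{ii}}{c_i^2}\,\ell_i'\Omega^{-1}\ell_i. \tag{A.11}$$

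We claim that

$$\sum_i\delta_i^2\le\Delta. \tag{A.12}$$

For general $\Psi$, this follows from (A.11) and the two bounds

$$(\Psi B\Psi)_{ii}\le\|\Psi\|^2\lambda_1(B),\qquad\sum_i\ell_i'\Omega^{-1}\ell_i=\operatorname{tr}(\Omega^{-1}\Lambda'\Lambda)\le\frac r{\lambda_K(B)}.$$

For diagonal $\Psi$, we have $(\Psi B\Psi)_{ii}=(1-c_i)^2B_{ii}$ and $(1-c_i)/c_i\le(1-c)/c$. The matrix $Q=B^{1/2}\Lambda\Omega^{-1}\Lambda'B^{1/2}$ is an orthogonal projection of rank $r$. With $P=B^{-1}$, the matrix $B^{-1/2}D_PB^{-1/2}$ has the same eigenvalues as $\tilde P$. So (A.2) gives

$$\sum_iB_{ii}\,\ell_i'\Omega^{-1}\ell_i=\operatorname{tr}\big(Q\,B^{-1/2}D_PB^{-1/2}\big)\le\sum_{k\le r}\lambda_k(\tilde P).$$

Since $\tilde P^{-1}$ is $B$ rescaled to unit diagonal, the last sum is at most $r/a$. By (A.6) it is also at most $K\bar v(B)+2r$. This proves (A.12).

Now let $\mathcal I$ be any set of factors. Split each $F_i/\|F_i\|$ into its components in $\mathcal M$ and $\mathcal M^\perp$. This writes $L_{\mathcal I}=L_1+L_2$, where both matrices are positive semidefinite, $L_1$ has rank at most $r$, and $\operatorname{tr}L_2=\sum_{i\in\mathcal I}\delta_i^2$. Weyl's inequality gives $\lambda_{r+j}(L_{\mathcal I})\le\lambda_j(L_2)$, so

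$$\sum_{k>r}\lambda_k(L_{\mathcal I})\le\sum_{i\in\mathcal I}\delta_i^2. \tag{A.13}$$

Taking all factors proves the first bound in (12). The second follows from $\operatorname{tr}L=K$ and

$$\sum_{i,j}L_{ij}^2\ge\sum_{k\le r}\lambda_k(L)^2\ge\frac1r\Big(\sum_{k\le r}\lambda_k(L)\Big)^2.$$

This proves Theorem 2.4.

For the corollary, let $t_{\mathcal I}$ denote the left side of (A.13). By (A.12), its average over sets of size $S$ is at most $S\Delta/K$. The first bound in (14) follows from $\lambda_S(L_{\mathcal I})\le t_{\mathcal I}/(S-r)$.

Under a $\mathbf N(0,\nu I)$ prior on the coordinates in $\mathcal I$, the Bayes risk in model (13) is $\operatorname{tr}(NL_{\mathcal I}/\sigma^2+I/\nu)^{-1}$. The minimax risk is at least any Bayes risk. Letting $\nu\to\infty$ and using Cauchy–Schwarz,

$$\mathcal R(\mathcal I)\ge\frac{\sigma^2}N\operatorname{tr}L_{\mathcal I}^{-1}\ge\frac{\sigma^2}N\sum_{k>r}\frac1{\lambda_k(L_{\mathcal I})}\ge\frac{\sigma^2}N\,\frac{(S-r)^2}{t_{\mathcal I}}.$$

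Averaging over $\mathcal I$ and applying Jensen's inequality to $t\mapsto1/t$ gives the second bound in (14). ∎

## B Zoos with common components

Let $\Sigma=\Lambda\Lambda'+\Psi$, where $\Lambda$ has $r$ columns and $\Psi=\mathrm{diag}(1-c_i)$ is positive definite.

Since $\Sigma^{-1}\preceq\Psi^{-1}$, we have $D_\Sigma\Psi\preceq I$. Hence

$$\tilde\Sigma\preceq I+D_\Sigma^{1/2}\Lambda\Lambda'D_\Sigma^{1/2},$$

and at most $r$ eigenvalues of $\tilde\Sigma$ exceed one. This is the bound of Guttman (1954). So $H$ has at most $r$ positive eigenvalues. Each is below one, which gives $d\le r$.

Next, $I-\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}$ has rank at most $r$ and eigenvalues in $[0,1]$. Its diagonal entries $\pi_i$ therefore satisfy $\pi_i\ge0$ and $\sum_i\pi_i\le r$. By (2),

$$v_i(\Sigma)=\frac{c_i-\pi_i}{1-c_i}.$$

Suppose that $c\le c_i\le1-c$ for a constant $c>0$. Then $v_i(\Sigma)\le1/c$ for all factors, and $v_i(\Sigma)\ge c/2$ for all but at most $2r/c$ of them. Assumption 1 thus holds whenever $r=o(K)$. ∎
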